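# Additive Saddle-Point Problems for Constrained Maxima of Finite Type

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** To maximize $f(x)$ subject to $M\ge1$ equations $g(x)=0$, one forms the Lagrangian

$$f(x)+y\cdot g(x).\tag{1}$$

Each component of $x$ may be confined to a closed interval, so inequalities are included by means of slack variables. For concave programs with a constraint qualification, Kuhn and Tucker [2] showed that every maximum belongs to a saddle-point of (1). Their result is especially useful when the program is *additive*:

$$f(x)=\sum_{n=1}^N f_n(x_n),\qquad g(x)=\sum_{n=1}^N g_n(x_n).\tag{2}$$

Then (1) splits into $N$ terms, each of which a separate manager can maximize. An arbitrary program is the case $N=1$.

**I.2.** Without concavity, the following is known.

**A.** Arrow and Hurwicz [1, Theorem 3] replace $g_m$ in (1) by $1-(1-g_m)^{1+\eta}$. For large even $\eta$ they obtain a local saddle-point at every *regular* maximum. Regularity means independent constraint gradients, non-zero multipliers, and a negative second variation. Their modified Lagrangian is no longer additive. Nor can the last condition simply be dropped: for $f=uv-u^4-v$ and $g=v$, no exponent gives a saddle-point at the origin.

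**B.** Rockafellar [3] removed the first two conditions and obtained global results; see Dolgopolik [4] for a general theory. For analytic data, Warga [5] and Dedieu [6] dispense with regularity by using a fractional power of the constraint violation as a penalty. These functions are not additive either.

**C.** Bertsekas [7] and Tanikawa and Mukai [8] recover additivity under second-order conditions by adding an outer level of optimization. Additive duality holds in general if the prices are arbitrary functions [9, 10]. Finitely many parameters are known to suffice for special structures [11, 12].

**D.** Calsamiglia [13] proved that no regular mechanism with finite-dimensional messages decentralizes all economies with increasing returns. This and the additive duality in C are the results closest to ours.

**I.3. Game interpretation.** An *additive game with $q$ multipliers* consists of a set $Y\subset\mathbb R^q$ and real functions $t_n(z,y)$ of $z\in\mathbb R^M$ and $y\in Y$, called *tariffs*, such that

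$$\sum_n t_n(z_n,y)\ge0\quad\text{whenever}\quad\sum_n z_n=0.\tag{3}$$

Its payoff is $\sum_n[f_n(x_n)+t_n(g_n(x_n),y)]$. The game *supports* a program if, for some $y$, the payoff nowhere exceeds the constrained maximum of $f$. By (3), that $y$ forms a global saddle-point with every maximum.

To exclude space-filling parametrizations, we call a game *tame* if the functions $t_n(z,\cdot)$ are all locally Lipschitz or all semialgebraic. The Lagrangian (1) is a tame additive game.

**I.4. Results.** We construct one sequence of tame additive games $\Phi_\eta$, depending only on the dimensions, with the following properties.

- For large $\eta$, $\Phi_\eta$ has a strict local saddle-point at every regular maximum of a $C^2$ program. It also has one at every strict local maximum of an analytic program, with none of the three regularity conditions (Theorem 2).
- If a $C^\infty$ program on a compact box has *finite type*, then a single $\Phi_\eta$ has a *global* saddle-point for *every* nearby feasible program (Theorem 3). Finite type allows ties, singular Hessians and failure of constraint qualifications. It fails only in infinite codimension (Theorem 5).
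- Suppose the maxima of such a $C^\infty$ program satisfy Robinson's constraint qualification and each $g_n$ is an embedding. Then some tame game supports all nearby programs *if and only if* their number of maxima is bounded (II.3.6).

The second statement is the main one. A neighborhood of a program is infinite-dimensional and may contain new ties and degeneracies, yet finitely many multipliers serve all of it.

There is a cost. Unlike the function in [1], $\Phi_\eta$ is in general neither differentiable nor linear in $y$, and it has more than $M$ multipliers. We show in III.1 that some loss of smoothness is unavoidable.

## II. An Additive Modified Lagrangian

**II.1.** The $y$-player announces a polynomial model of each manager's technology. He succeeds if the models contain the true technologies and still allow no larger total. The difficulty is to bound their degree.

Several ingredients are borrowed. Announcing technologies is Hurwicz's parameter transfer [14]. The fractional penalty is that of [5, 6], and its weight is a multiplier, as in [3]. Lemma 2 is Vitali's selection argument. Theorem 4 is a local, finite form of Calsamiglia's argument, and Appendix 2 adapts an argument of Tougeron [15].

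Theorem 1 is auxiliary, Theorem 2 is local, Theorem 3 is the global and uniform result, and Theorem 4 is its converse.

### II.2. Notation

**(N.1)** We write $x_n\in\mathbb R^{d_n}$ and $d=\sum d_n$. A *program* is a list $e=(f_n,g_n)_{n\le N}$. A point is *admissible* if its components lie in their intervals, and *feasible* if also $g(x)=0$. Its *allocation* is $(g_n(x_n))_n$. A program is feasible if it has a feasible point.

**(N.2)** In global statements the admissible set is $X=[0,1]^d$, the data are $C^\infty$, and $V=V(e)$ is the constrained maximum value. In local statements at $\bar x$, $V=f(\bar x)$.

**(N.3)** The *shortfall* at $x$ is

$$\Psi(x)=\big[(V-f(x))_+^2+|g(x)|^2\big]^{1/2}.$$

**(N.4)** $|\cdot|$ is the Euclidean norm. $\|h\|_r$ is the largest absolute value of any partial derivative of order at most $r$ of any component of $h$. A *neighborhood* of $e^0$ is a set containing all programs with $\|e-e^0\|_r<\delta$, for some $r$ and some $\delta>0$.

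**(N.5)** Let $\eta$ be a positive integer and $Q_n=[-1,1]^{d_n+M}$. An element $y$ of $Y_\eta$ consists of a number $R\ge0$ and, for each $n$, a polynomial map $(F_n,G_n):Q_n\to\mathbb R\times\mathbb R^M$ of degree at most $\eta$.

**(N.6)** With $F=\sum F_n(s_n)$ and $G=\sum G_n(s_n)$, put

$$T_n(z,y)=\max_{Q_n}\big[F_n-R|z-G_n|^{1/\eta}\big],\qquad T_0(y)=\max_{Q_1\times\dots\times Q_N}\big[F-R|G|^{1/\eta}\big].$$

**(N.7)** The *additive modified Lagrangian* is

$$\Phi_\eta(x,y)=\sum_n\big[f_n(x_n)-T_n(g_n(x_n),y)\big]+T_0(y).$$

### II.3.1. Theorem 1

*$\Phi_\eta$ is the payoff of a tame additive game. The infimum of $\Phi_\eta(x,y)$ over $y$ is $f(x)$ if $g(x)=0$, and $-\infty$ otherwise. Hence the first component of any local (global) saddle-point is a local (global) constrained maximum.*

Here and below, "local" refers to $x$ only; the minimum in $y$ is global.

**Proof.** If $\sum z_n=0$, subadditivity gives $\sum|z_n-G_n|^{1/\eta}\ge|G|^{1/\eta}$. Hence $\sum T_n(z_n,y)\le T_0(y)$. This is (3), once $T_0$ is included in the first tariff. The functions $T_n$ and $T_0$ are semialgebraic by the Tarski–Seidenberg theorem.

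Given $x$, choose the constant models $F_n=0$ and $G_n=g_n(x_n)$. Then $\Phi_\eta(x,y)=f(x)-R|g(x)|^{1/\eta}$, which gives the stated infimum.

At a saddle-point $(\bar x,\bar y)$ the infimum is finite. So $\bar x$ is feasible, and $f(x)\le\Phi_\eta(x,\bar y)\le f(\bar x)$ for every competing feasible $x$. ∎

### II.3.2. Polynomial envelopes

We use the effective Łojasiewicz inequality [16]. Let $a,b$ be continuous semialgebraic functions on a compact semialgebraic set, and let $b$ vanish wherever $a$ does. Then $|b|^\ell\le C|a|$ for some $C$. The exponent $\ell$ can be chosen to depend only on the number of variables and on the number and degrees of the polynomials describing the set and the two graphs.

**Lemma 1.** *Let $B=\prod B_n$ be a compact box on whose feasible points $f\le V$. Let $\hat f_n,\hat g_n,\omega_n$ be polynomials in $x_n$ of degree at most $\Delta$, and put $\omega=\sum\omega_n$. Suppose that on $B$, for all $n$ and all components $m$,*

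$$|f_n-\hat f_n|\le\omega_n,\qquad|g_{nm}-\hat g_{nm}|\le\omega_n,\qquad\Psi\ge(3+2M)\,\omega.\tag{4}$$

*Then there is $\eta_0$, depending only on $\Delta$ and the dimensions, such that for each $\eta\ge\eta_0$ some $y\in Y_\eta$ satisfies*

$$\Phi_\eta(x,y)\le V-\omega(x)\qquad(x\in B).$$

**Proof.** Identify $Q_n$ affinely with $B_n\times[-1,1]^M$, and set

$$F_n(\xi_n,u_n)=\hat f_n(\xi_n)+2\omega_n(\xi_n),\qquad G_n(\xi_n,u_n)=\hat g_n(\xi_n)+\omega_n(\xi_n)u_n.$$

For each $x_n\in B_n$, (4) provides $u_n$ with $G_n(x_n,u_n)=g_n(x_n)$. Therefore

$$T_n(g_n(x_n),y)\ge f_n(x_n)+\omega_n(x_n).\tag{5}$$

Next we show that $G(\xi,u)=0$ implies $F(\xi,u)\le V$. At such a point $|g(\xi)|\le2M\omega(\xi)$. There are two cases.

- If $\omega(\xi)=0$, then $\xi$ is feasible and $F=f(\xi)\le V$.
- If $\omega(\xi)>0$, then $(V-f(\xi))_+\ge\Psi(\xi)-|g(\xi)|\ge3\omega(\xi)>0$. So $F\le f(\xi)+3\omega(\xi)\le V$.

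The Łojasiewicz inequality now gives $(F-V)_+^\ell\le C|G|$, with $\ell$ depending only on $\Delta$ and the dimensions. Let $\eta\ge\max(\ell,\Delta+1)$. Since $F$ is bounded, $(F-V)_+\le R|G|^{1/\eta}$ for some $R$. Thus $T_0(y)\le V$, and (5) completes the proof. ∎

### II.3.3. Theorem 2

*Let $D\ge2$ be even, and let the data be $C^D$ near a feasible point $\bar x$. Suppose that, for some $c>0$ and all admissible $x$ near $\bar x$,*

$$\Psi(x)\ge c|x-\bar x|^D.\tag{6}$$

*Then there is $\eta_0$, depending only on $D$ and the dimensions, with the following property. For every $\eta\ge\eta_0$ there are $\bar y\in Y_\eta$ and $c'>0$ such that*

$$\Phi_\eta(x,\bar y)+c'|x-\bar x|^D\le\Phi_\eta(\bar x,\bar y)\le\Phi_\eta(\bar x,y)$$

*for all admissible $x$ near $\bar x$ and all $y\in Y_\eta$.*

**Proof.** Let $\hat f_n,\hat g_n$ be the Taylor polynomials of order $D$ at $\bar x_n$. Let $\omega_n=c|x_n-\bar x_n|^D/(3+2M)$. The Taylor remainders are $o(|x_n-\bar x_n|^D)$, so (4) holds on a small box which is a neighborhood of $\bar x$ in the admissible set. By (6), $f\le V$ at the feasible points of this box. Lemma 1 gives $\Phi_\eta(x,\bar y)\le V-\omega(x)$ there, and Theorem 1 gives $\Phi_\eta(\bar x,y)\ge V$ for all $y$. ∎

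**Note 1.** *A maximum of a $C^2$ program which is regular in the sense of [1] satisfies (6) with $D=2$.*

Let $L$ be the function (1) at the Kuhn–Tucker multiplier. If (6) fails, there are admissible $x^j\to\bar x$ with $\tau_j=|x^j-\bar x|>0$, $\Psi(x^j)=o(\tau_j^2)$ and $(x^j-\bar x)/\tau_j\to v$. Then $g_xv=0$ and $L(x^j)\ge L(\bar x)-o(\tau_j^2)$. The first-order conditions give $L_x\cdot(x^j-\bar x)\le0$. Taylor's formula therefore yields $L_x\cdot v=0$ and $v'L_{xx}v\ge0$. The third regularity condition excludes such an admissible direction.

**Note 2.** *Every strict local maximum of an analytic program satisfies (6) for some $D$.* Indeed $\Psi$ is then continuous and subanalytic with an isolated zero, and the Łojasiewicz inequality for such functions [17, §6] bounds it below by a multiple of a power of the distance to its zero set.

### II.3.4. Definitions

**A. Finite type.** Let $\Gamma$ be a closed face of $X$ of positive dimension, possibly $X$ itself. Let $\Theta_\Gamma$ be the map on $\Gamma$ whose components are

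- the functions $g_1,\dots,g_M$ (the components of $g$), and
- all minors of order $M+1$, if any, of the Jacobian of $(f,g)$ along $\Gamma$.

The program has *finite type* if, for every such $\Gamma$ and every feasible $p\in\Gamma$, the Taylor series at $p$ of these components generate an ideal of finite codimension in the formal power series in the coordinates of $\Gamma$.

Where $g$ has rank $M$ along $\Gamma$, this codimension is the Milnor number of $f$ on the constraint manifold. It is $0$ at a non-critical point and $1$ at a non-degenerate critical point. We allow any finite value, and any rank.

**B. Qualified points.** A feasible point $\bar x$ is *qualified* if $g_x(\bar x)$ maps the tangent cone of $X$ at $\bar x$ onto $\mathbb R^M$. This is Robinson's condition.

**C. Bounded ties.** The program $e^0$ has *bounded ties* if there is $\mu$ such that every program in some neighborhood of $e^0$ has at most $\mu$ global maxima.

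### II.3.5. Theorem 3

*Let $e^0$ be a $C^\infty$ additive program on $X$. Suppose that either*

*(i) $e^0$ has finite type, or*

*(ii) $e^0$ is feasible, its maxima are qualified, and it has bounded ties.*

*Then there are a neighborhood $U$ of $e^0$ and an integer $\eta_0$ such that $\Phi_\eta$ supports every feasible $e\in U$, for every $\eta\ge\eta_0$. Thus the maxima of $e$ are exactly the first components of the saddle-points of $\Phi_\eta$ on $X\times Y_\eta$.*

**Proof of Theorem 3.** The proof passes through the following uniform growth property.

**(G)** *There are $\mu$, $D$, $c>0$ and a neighborhood $U$ of $e^0$ such that each feasible $e\in U$ admits a non-empty set $Z\subset X$ of at most $\mu$ points with*

$$\Psi(x)\ge c\operatorname{dist}(x,Z)^D\qquad(x\in X).$$

The points of $Z$ depend on $e$ and need not be maxima. Part A shows that (G) implies the theorem. Part B is a covering lemma. Parts C and D derive (G) from (i) and (ii) respectively. Constants $C$ do not depend on $e\in U$.

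**A. (G) implies the theorem.** Since $X$ is bounded, we may take $D$ even. Put $\nu=\mu D$ and $\varepsilon=c/((3+2M)d)$. Choose polynomial maps $p_n(x_n)$ close to $(f_n^0,g_n^0)$ and shrink $U$, so that

$$h_n=(f_n,g_n)-p_n\quad\text{satisfies}\quad\|h_n\|_{d\nu}\le3^{-d}\varepsilon\qquad(e\in U).$$

Now fix a feasible $e\in U$ and its set $Z$. For each scalar coordinate $x^i$ of $x$, put

$$P_i(x^i)=\prod_{\zeta\in Z}(x^i-\zeta^i)^D.$$

Each factor lies in $[0,1]$, so $0\le P_i\le\operatorname{dist}(x,Z)^D$. Let $\omega_n=\varepsilon\sum P_i$, the sum being over the coordinates of $x_n$. By (G), $\Psi\ge(3+2M)\omega$.

By Lemma 3 (Appendix 1) there is a polynomial map $\hat h_n$, of degree less than $\nu$ in each variable, whose components differ from those of $h_n$ by at most $\omega_n$. Hence $(\hat f_n,\hat g_n)=p_n+\hat h_n$ satisfies (4). All degrees are bounded independently of $e$, so Lemma 1 and Theorem 1 give the conclusion.

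**B. A covering lemma.**

**Lemma 2.** *Let $K\subset\mathbb R^d$ be compact, $\emptyset\ne K'\subset K$, and $\rho:K'\to[0,\infty)$. Suppose no $\mu+1$ of the closed balls $\bar B(x,\rho(x))$, $x\in K'$, are pairwise disjoint. Then some $Z\subset K$ of at most $\mu$ points has $\operatorname{dist}(x,Z)\le2\rho(x)$ for all $x\in K'$.*

**Proof.** First consider finitely many of the balls. Select a smallest one, discard all that meet it, and repeat. The selected balls are disjoint, so there are at most $\mu$ of them. Each ball meets a selected ball of no larger radius, so the selected centers have the required property.

In general, each $x\in K'$ imposes a closed condition on a $\mu$-tuple in $K^\mu$. Any finite number of these conditions can be met. By compactness, all can. ∎

Fix a smooth $\chi$ with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. Suppose balls $\bar B(\xi_j,\rho_j)$ are disjoint, $0<\rho_j\le\sqrt d$, and $|a_j|\le\gamma\rho_j^r$. Then

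$$\Big\|\sum_ja_j\,\chi\big((\cdot-\xi_j)/\rho_j\big)\Big\|_r\le C\gamma,\tag{7}$$

with $C$ depending only on $r$, $d$ and $\chi$. The bound on $\rho_j$ is automatic for two or more disjoint balls centered in the unit cube.

**C. Finite type implies (G).**

**C.1.** Fix a face $\Gamma$ of positive dimension, and let $\Theta^0$ be the map $\Theta_\Gamma$ of $e^0$. By Lemma 4 (Appendix 1), there are $\mu,r\ge1$ and $\delta>0$ such that every smooth map within $2\delta$ of $\Theta^0$ in $\|\cdot\|_r$ has at most $\mu$ zeros on $\Gamma$. Choose $U$ so that the map $\Theta=\Theta_\Gamma$ of each $e\in U$ is within $\delta$ of $\Theta^0$. Choose $\gamma>0$ so that the right side of (7) is at most $\delta$.

Put $\rho(x)=(|\Theta(x)|/\gamma)^{1/r}$ for $x\in\Gamma$. Suppose $\mu+1$ of the balls $\bar B(\xi_j,\rho(\xi_j))$ were disjoint. Subtract from $\Theta$ the sum in (7) with $a_j=\Theta(\xi_j)$, omitting the balls of radius zero. The resulting map is within $2\delta$ of $\Theta^0$ and vanishes at all $\mu+1$ centers, which is impossible. Lemma 2 therefore gives a set $Z_\Gamma$ of at most $\mu$ points with

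$$\operatorname{dist}(x,Z_\Gamma)\le C|\Theta_\Gamma(x)|^{1/r}\qquad(x\in\Gamma).\tag{8}$$

There are finitely many faces, so we may use the same $r$ and $U$ for all. Let $Z$ consist of all the sets $Z_\Gamma$ and the vertices of $X$.

**C.2.** Let $e\in U$ be feasible and $x\in X$. Let $x'$ minimize $\Psi(\cdot)+|\cdot-x|^2$ over $X$. Then

$$|x'-x|\le\Psi(x)^{1/2},\qquad|g(x')|\le\Psi(x')\le\Psi(x).\tag{9}$$

If $x'$ is a vertex, it belongs to $Z$. Otherwise let $\Gamma$ be the face containing $x'$ in its relative interior. We claim that

$$|\Theta_\Gamma(x')|\le C\,\Psi(x)^{1/2}.\tag{10}$$

Since $\Psi$ is uniformly bounded, (9) takes care of the components of $g$. For the minors there are two cases.

- If $\Psi(x')=0$, then $x'$ is a maximum. The Jacobian of $(f,g)$ along $\Gamma$ cannot be onto there, since otherwise a better feasible point would exist. So all the minors vanish.
- If $\Psi(x')>0$, then $\Psi$ is differentiable at $x'$. Its gradient is a combination of the gradients of the $M+1$ components of $(f,g)$, with a unit vector of coefficients. By minimality, its part along $\Gamma$ has length at most $2|x'-x|$. Each square submatrix of order $M+1$ therefore has a singular value at most $2\Psi(x)^{1/2}$, and its other singular values are bounded.

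This proves (10). Combining (8), (9) and (10) gives $\operatorname{dist}(x,Z)\le C\Psi(x)^{1/(2r)}$, which is (G).

**D. Hypothesis (ii) implies (G).**

**D.1.** Let $\mu,r\ge1$ and $\delta>0$ be such that every program within $2\delta$ of $e^0$ in $\|\cdot\|_r$ has at most $\mu$ maxima. Take a feasible $e$ within $\delta$ of $e^0$, and choose $\gamma$ as in C.1. Fix $n$. On the projection of the feasible set to the $x_n$-space, define

$$\lambda(\xi)=\min\{V-f(x):x\text{ feasible},\ x_n=\xi\},\qquad\rho(\xi)=(\lambda(\xi)/\gamma)^{1/r}.$$

Suppose $\mu+1$ of the balls $\bar B(\xi_j,\rho_j)$, $\rho_j=\rho(\xi_j)$, were disjoint. For each $j$ with $\rho_j>0$, let $a_j$ be the largest number such that

$$a_j\,\chi\big((x_n-\xi_j)/\rho_j\big)\le V-f(x)\quad\text{for all feasible }x.$$

Then $0\le a_j\le\gamma\rho_j^r$. Equality holds at some feasible $x$ with $x_n$ in the $j$-th ball, for otherwise compactness would allow a larger $a_j$. If $\rho_j=0$, then $\xi_j$ is already the $n$-th component of a maximum.

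Add the sum in (7) to $f_n$. The new program is additive and lies within $2\delta$ of $e^0$. Its value is still $V$, and it has a maximum over each of the $\mu+1$ balls. This is a contradiction.

Lemma 2 thus gives a set $Z_n$ of at most $\mu$ points for each $n$. With $Z=\prod Z_n$ we obtain

$$\operatorname{dist}(x,Z)\le C\,(V-f(x))^{1/r}\qquad(x\text{ feasible}).\tag{11}$$

**D.2.** Robinson's stability theorem [18] says that, near a qualified point and for all $C^1$-small changes of $g$, each admissible $x$ lies within $C|g(x)|$ of a feasible point. The maxima of $e^0$ form a compact set. So this estimate holds on a relatively open set $O\subset X$ containing them, for all $e$ near $e^0$. In particular $\liminf_{e\to e^0}V(e)\ge V(e^0)$.

On $X\setminus O$ the shortfall of $e^0$ has a positive lower bound. Hence so does that of $e$, uniformly for $e$ near $e^0$.

For $x\in O$, take a feasible $x'$ with $|x-x'|\le C\Psi(x)$. Then $V-f(x')\le C\Psi(x)$, and (11) gives $\operatorname{dist}(x,Z)\le C\Psi(x)^{1/r}$. This proves (G), and with it Theorem 3. ∎

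**Note.** By the inequality quoted in Note 2, an analytic program on $X$ with a finite non-empty set $Z$ of maxima satisfies the inequality in (G). Part A, applied to that one program, shows that $\Phi_\eta$ supports it for all large $\eta$.

### II.3.6. Theorem 4

*If a tame additive game with $q$ multipliers supports every feasible program in an open set $U$, then no program in $U$ has more than $(q+1)^{N^2}$ optimal allocations.*

**Proof.** For $N=1$ the only feasible allocation is $0$, so let $N\ge2$. Take $K$ distinct optimal allocations of some $e\in U$.

*Reduction to a finite problem.* For each $n$, choose a polynomial $\beta_n\ge0$ on $\mathbb R^M$ vanishing exactly at their $n$-th components. Replace $f_n$ by $f_n-\delta\beta_n(g_n)$, with $\delta>0$ small. The program stays in $U$, and its set $\mathcal A$ of optimal allocations is now finite, with at least $K$ elements. Let $S_n$ be the set of $n$-th components of the members of $\mathcal A$.

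Given functions $\theta_n:S_n\to\mathbb R$, add $\sum_{s\in S_n}\theta_n(s)\chi_s(g_n)$ to $f_n$. Here $\chi_s$ is a fixed smooth function equal to $1$ near $s$ and to $0$ near the other points of $S_n$. Call the resulting program $e^\theta$.

Feasible points whose allocation lies outside a small neighborhood of $\mathcal A$ fall short of $V$ by a fixed amount. Those whose allocation is near $a\in\mathcal A$ gain exactly $\sum\theta_n(a_n)$. So for small $\theta$ we have $e^\theta\in U$, and its optimal allocations are the $a\in\mathcal A$ which maximize $\sum\theta_n(a_n)$.

*Choice of $\theta$.* Number the managers so that $|S_1|\ge K^{1/N}$. A feasible allocation is determined by its last $N-1$ components. We can therefore choose small $\theta_2,\dots,\theta_N$ for which the sums $\sum_{n\ge2}\theta_n(a_n)$, $a\in\mathcal A$, are distinct.

For $s\in S_1$, let $a(s)$ be the member of $\mathcal A$ with first component $s$ and the largest such sum. These members do not change as $(\theta_2,\dots,\theta_N)$ ranges over a small open set. Put $\theta_1(s)=-\sum_{n\ge2}\theta_n(a_n(s))$. Then every $a(s)$ is optimal for $e^\theta$.

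The $a(s)$ are distinct. So for some $l\ge2$ the components $a_l(s)$ take $J\ge K^{1/N^2}$ distinct values $s_1,\dots,s_J$.

*Counting.* Suppose $y$ supports $e^\theta$. Every maximum of $e^\theta$ maximizes the payoff, and hence each manager's term. With $v_l(s)=\max\{f_l:g_l=s\}$, it follows that

$$v_l(s_j)+\theta_l(s_j)+t_l(s_j,y)$$

does not depend on $j$. Since $\theta_l$ ranges over an open set, the image of

$$y\mapsto\big(t_l(s_j,y)-t_l(s_1,y)\big)_{j=2}^J$$

has interior in $\mathbb R^{J-1}$. A locally Lipschitz or semialgebraic map does not raise dimension, so $J-1\le q$. ∎

**Corollary.** *Let $e^0$ be feasible with qualified maxima, and let each $g_n^0$ be a one-to-one immersion. The following are equivalent.*

*(a) Some $\Phi_\eta$ supports all programs near $e^0$.*

*(b) Some tame additive game supports all programs near $e^0$.*

*(c) $e^0$ has bounded ties.*

**Proof.** Nearby programs are feasible by D.2. Their maps $g_n$ remain one-to-one, so distinct maxima have distinct allocations. Now (a) implies (b) by Theorem 1, (b) implies (c) by Theorem 4, and (c) implies (a) by Theorem 3. ∎

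The immersion hypothesis holds in the model of [1, I.6], where each manager runs one activity, if each activity uses some commodity at a positive marginal rate throughout.

## III. Interpretation of the Additive Lagrangian

**III.1. Reasons for the form of the game.** Three examples explain the features of $\Phi_\eta$ and the hypotheses of Theorem 3.

(a) *Twice differentiable tariffs cannot cover all regular maxima.* Let $x_1,x_2\ge0$, let $x_3$ be unrestricted, and take

$$g=x_3-x_1-x_2,\qquad f=x_1^2+x_2^2-2x_3^2-g.$$

The origin is a regular maximum in the sense of [1]. Suppose tariffs twice differentiable at $0$ supported it locally. Equality holds in (3) at $0$, so the tariffs have a common slope there, and the third manager's problem makes this slope $1$. The problems of the first two managers then require $t_1''(0)\le-2$ and $t_2''(0)\le-2$. This contradicts (3) at $(s,-s,0)$ for small $s\ne0$.

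(b) *Lipschitz tariffs cannot cover unqualified maxima.* With $N=1$, $f=x$ and $g=x^2$, a supporting tariff must satisfy $t(z)\le t(0)-\sqrt z$ for small $z>0$.

(c) *Regularity alone does not give uniformity.* Delete $x_1^2+x_2^2$ from $f$ in (a), and bound the variables. The origin is still the only maximum, and it is regular. Replacing $x_3^2$ by $(x_3-\delta)^2$, with $\delta>0$ small, produces a whole segment of optimal allocations. By Theorem 4, no tame game supports a neighborhood of this program.

**III.2. Game interpretation.** Let manager $n$ receive $f_n(x_n)-T_n(g_n(x_n),y)$. Let a single custodian choose $y$ and receive $\sum_{n\ge1}T_n-T_0$. Because $\Phi_\eta$ is additive, the equilibria of this game are exactly its saddle-points. Given $y$, no manager's payoff depends on another's decision. In [1, III.3], by contrast, each manager's price depends on total demand.

If the constraints are fixed and only the objective varies, a smooth game that is linear in the multipliers will do. Take

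$$f(x)+y_0\cdot g(x)+\sum_ny_n(x_n),$$

where $y_0\in\mathbb R^M$ and the $y_n$ are polynomials of degree at most $\eta$ whose sum is non-negative on the feasible set. These multipliers form a convex cone. Under either hypothesis of Theorem 3 and for large $\eta$, choose $y_0=0$ and $y_n=V/N-\hat f_n-2\omega_n$ from Part A. By (4), this choice lies in the cone and makes the payoff at most $V-\omega$. It thus gives a global saddle-point for every additive objective near $f^0$.

**III.3. Economic interpretation.** With decreasing returns, each technology can be enclosed in a half-space without raising the optimum of the economy, and prices describe those half-spaces. The proof of Theorem 3 shows that, near any economy of finite type, the same can be done with polynomial technologies of bounded degree.

The result concerns the verification of an optimum. The custodian must solve a polynomial program to evaluate $T_0$, and we make no claim about adjustment processes.

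## Appendix 1

**Lemma 3.** *Let $h$ be smooth on a box of dimension at most $d$ with sides of length at most $1$. For each coordinate $x^i$, let $P_i$ be a monic polynomial of degree between $1$ and $\nu$, with all its roots in the $i$-th side. Then there is a polynomial $\hat h$, of degree less than $\nu$ in each variable, such that*

$$|h-\hat h|\le3^d\,\|h\|_{d\nu}\sum_i|P_i(x^i)|.$$

*Its coefficients in Newton's form are at most $\|h\|_{d\nu}$ in absolute value.*

**Proof.** Let $I_i$ be Hermite interpolation in $x^i$ at the roots $\tau_1,\dots,\tau_k$ of $P_i$, repeated according to multiplicity. In terms of divided differences,

$$I_ih=\sum_{j<k}h[\tau_1,\dots,\tau_{j+1}]\prod_{l\le j}(x^i-\tau_l),\qquad h-I_ih=h[\tau_1,\dots,\tau_k,x^i]\,P_i(x^i).$$

By the Hermite–Genocchi formula, a divided difference of order $j$ is $1/j!$ times an average of $\partial_i^jh$. It commutes with operations in the other variables. Put $\hat h=I_1I_2\cdots h$; the bound on the coefficients follows at once. For the error, write

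$$h-\hat h=\sum_iI_1\cdots I_{i-1}(1-I_i)h,$$

and use $|x^i-\tau_l|\le1$ and $\sum1/j!<3$. ∎

The next lemma is a form of the classical fact that a zero of finite multiplicity splits into boundedly many zeros.

**Lemma 4.** *Let $\Theta^0=\Theta_\Gamma$ belong to a program of finite type. There are $\mu$ and $r$ such that every smooth map $\Theta$ sufficiently close to $\Theta^0$ in $\|\cdot\|_r$ has at most $\mu$ zeros on $\Gamma$.*

**Proof.** By compactness it suffices to bound the number of zeros near each zero of $\Theta^0$. Translate that point to the origin, extend $\Theta^0$ smoothly past the boundary of $\Gamma$, and write $w_1,\dots,w_b$ for the coordinates along $\Gamma$.

By finite type and Nakayama's lemma, the components of $\Theta^0$ generate an ideal of smooth germs containing all monomials of some degree $k$. So there is a smooth matrix $A$ with

$$A\Theta^0=W:=(w_1^k,\dots,w_b^k)$$

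on a box $B$ which is a neighborhood of the origin in $\Gamma$. Then $A\Theta=W+h$, where $h$ is small in $\|\cdot\|_r$ when $\Theta-\Theta^0$ is.

Put $\nu=k^b+1$ and take $r\ge d\nu$. Suppose $\Theta$ has $\nu$ distinct zeros in $B$. Apply Lemma 3 to $h$, taking the coordinates of these zeros as the roots of the $P_i$. Then $\hat h=h$ at the zeros, so the polynomial map $W+\hat h$ also vanishes there.

The coefficients of $\hat h$ are small, wherever the zeros lie. Hence $|\hat h|<|W|$ on the boundary of the complex polydisc of radius $2$. By Rouché's theorem in several variables [19], $W+\hat h$ has as many zeros in the polydisc as $W$, counted with multiplicity. That number is $k^b<\nu$, a contradiction. ∎

## Appendix 2

We show that finite type fails only in infinite codimension, even within the class of additive programs. Slack variables, if any, are perturbed like the others.

**Theorem 5.** *For every $s\ge0$ there is $k$ with the following property. Let $e^p$, $p\in\mathbb R^s$, be additive programs on $X$, jointly smooth in $(p,x)$. Then for almost every additive polynomial map $a$ of degree at most $k$, all the programs $e^p+a$ have finite type.*

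**Proof.** Fix a face $\Gamma$, with coordinates $w$. Let $\mathcal O$ be the ring of complex formal power series in $w$, and $\mathfrak m$ its maximal ideal. For an additive formal map $\varphi=(f,g)$ without constant term, let $I(\varphi)$ be the ideal defined in II.3.4.A. Let $J^k$ be the vector space of $k$-jets of such maps, and put

$$\Sigma_k=\{\varphi\in J^k:\dim\mathcal O/(I(\varphi)+\mathfrak m^k)\ge k\}.$$

This is a rank condition on the $k$-jet, so $\Sigma_k$ is an algebraic set.

If the jet of $\varphi$ is outside $\Sigma_k$, then $I+\mathfrak m^j=I+\mathfrak m^{j+1}$ for some $j<k$. Nakayama's lemma gives $\mathfrak m^j\subset I$, so $I(\varphi)$ has codimension less than $k$. It follows that $\Sigma_l$ projects into $\Sigma_k$ for $l>k$. Conversely, if $I(\varphi)$ has finite codimension, the $l$-jet of $\varphi$ is outside $\Sigma_l$ for all large $l$.

*Every jet extends to a map whose ideal has finite codimension.* Let $\varphi_0\in J^k$. Define the additive map

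$$\psi_m(w)=\sum_i\alpha_{mi}w_i^{k+1}\qquad(m=0,\dots,M),$$

where all minors of $(\alpha_{mi})$ are non-zero. At a common zero of the generators of $I(\psi)$, the Jacobian minors force at most $M$ of the $w_i$ to be non-zero. The equations $\psi_1=\dots=\psi_M=0$ then force $w=0$. By the Nullstellensatz, $I(\psi)$ has finite codimension.

Hence $\psi\notin\Sigma_l$ for some $l>k$, and $\psi+\tau\varphi_0\notin\Sigma_l$ for some $\tau\ne0$. The map $\varphi_0+\psi/\tau$ has the same ideal as $\psi+\tau\varphi_0$, and its $k$-jet is $\varphi_0$.

*The codimension of $\Sigma_k$ tends to infinity.* The inverse image in $J^l$ of an irreducible component of $\Sigma_k$ is irreducible. By the preceding step it is not contained in $\Sigma_l$ when $l$ is large. There are finitely many components, and $\Sigma_l$ lies over $\Sigma_k$. So $\operatorname{codim}\Sigma_l>\operatorname{codim}\Sigma_k$ for large $l$.

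Choose $k$ so that $\operatorname{codim}\Sigma_k>s+d$ for every face. The real points of $\Sigma_k$ then form finitely many manifolds of real codimension greater than $s+d$. Extend the family smoothly in $x$ past $X$. The map taking $(p,x,a)$ to the $k$-jet of $e^p+a$ at $x$ along $\Gamma$, with the constant term dropped, is a submersion, because it is affine and onto in $a$. The inverse image of $\Sigma_k$ therefore has smaller dimension than the space of the maps $a$. Its projection to that space has measure zero, and there are only finitely many faces. ∎

With $s=0$, Theorems 3 and 5 show that the programs having a neighborhood whose feasible members are all supported by one $\Phi_\eta$ form an open dense set. For general $s$, almost every perturbed family lies entirely in that set.
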